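# Weak Noise in Prediction-Based Control on an Infinite Lattice Lowers the Global Stability Threshold Only in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Prediction-Based Control (PBC) on $\mathbb Z^d$. In each patch, a unimodal map $f$ with a negative Schwarzian derivative and an unstable equilibrium $K$ is controlled with the coefficient $\alpha+\ell\xi$, after which the population disperses over a finite range. The variables $\xi$ are bounded, centered, and i.i.d. in space and time. For small $\ell$ we prove a form of the principle "local stability implies global". The equilibrium is globally exponentially stable if the linearized equation with the slightly weaker noise $\ell-C\ell^3$ has a negative Lyapunov exponent, and it is not if the exponent at noise level $\ell$ is nonnegative. Consequently, weak noise lowers the sharp deterministic bound for the control if and only if $d\le2$. For simple random walk dispersal and Bernoulli noise, with $L=-f'(K)$, the reduction is asymptotic to $(L+1)^3\ell^4/6$ for $d=1$ and has the order $\exp(-\pi/((L+1)\ell)^2)$ for $d=2$. The noise cannot be arbitrary: we give an example that is linearly stable, and globally stable on every finite torus, in which outbreaks persist on the infinite lattice.

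## 1. Introduction

Consider the population model $x_{n+1}=f(x_n)$, where $f$ is unimodal and its positive equilibrium $K$ is unstable, with $L:=-f'(K)>1$. Prediction-Based Control, due to Ushio and Yamamoto [24], replaces $f$ with
$$G(\beta,x):=(1-\beta)f(x)+\beta x,\qquad \beta\in[0,1).$$
It makes $K$ linearly stable exactly when $\beta>\alpha_0:=\frac{L-1}{L+1}$. If $f$ has a negative Schwarzian derivative, the same bound gives global stability. This is the version of Singer's theorem [23] proved by Liz and Franco [18].

Braverman and Rodkina [6] considered a random coefficient $\beta=\alpha+\ell\xi_{n+1}$ and reached two conclusions. When the multipliers at $K$ keep their sign, a negative mean logarithm of their moduli implies almost sure global stability [6, Theorem 4]. For symmetric noise, this can happen with $\alpha<\alpha_0$ [6, Theorem 5]. Finite systems were later studied in [7, 8].

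Populations, like the neuronal networks that motivate [6], consist of many interacting units, each with its own fluctuations. We ask whether the two conclusions survive in an infinite habitat:
$$x_{n+1}(i)=\sum_{z\in\mathbb Z^d}p(z)\,G\big(\alpha+\ell\xi_{n+1}(i+z),\,x_n(i+z)\big),\qquad i\in\mathbb Z^d. \tag{1}$$
Here $p$ is a dispersal kernel of finite range.

The proof in [6] waits for a long run of large control values, which brings the solution into an arbitrarily small neighbourhood of $K$. In (1), such a run never occurs in all patches at once. Pathwise comparison with the linearized equation also fails: if $f''(K)\ne0$, the map moves points on one side of $K$ further than its linearization does. For strong noise the first conclusion is in fact false (Theorem 3).

Our main result, Theorem 1, recovers it for weak noise. Let $\alpha_{\rm loc}(\ell)$ be the mean control at which the Lyapunov exponent of the linearized equation changes sign, and let $\alpha_{\rm gl}(\ell)$ be the threshold of global exponential stability. For small $\ell$,
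$$\alpha_{\rm loc}(\ell)\le\alpha_{\rm gl}(\ell)\le\alpha_{\rm loc}(\ell-C_0\ell^3). \tag{2}$$
We do not prove that the two thresholds coincide for $d\le2$. However, (2) is precise enough to show that weak noise gives $\alpha_{\rm gl}(\ell)<\alpha_0$ if and only if $d\le2$. For simple random walk dispersal and Bernoulli noise it also determines the size of the reduction (Theorem 2).

The linearization of (1) is the partition function of a directed polymer. This link, and the resulting role of dimension two, are familiar in physics [14, 21]. Simulations of synchronization in coupled map lattices show both transitions governed by the linear exponent and transitions of directed percolation type [1]. The facts about the linear problem that we need come from [2, 3, 5, 9, 15, 16, 20]. Related rigorous work on nonlinear equations concerns interacting diffusions [10, 22] and stochastic reaction-diffusion equations on bounded domains [4]. We are not aware of an earlier result locating the global threshold of an infinite noisy lattice near a period-doubling bifurcation.

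The new step is a comparison of (1) with a linear equation that has weaker noise (Proposition 1). Exchanging the noise one step at a time under a concave test function is a standard device, see for example [10]. To apply it here, we construct a normal form whose coefficients depend on the future noise. It cancels the quadratic terms in the mean, and the Schwarzian derivative turns the cubic terms into damping.

Section 2 contains the assumptions and the results on the linearized equation. Section 3 treats controls that are not required to be random. The main theorems are in Section 4, followed by an example in Section 5 and a discussion in Section 6. The proofs are collected in the Appendix.

## 2. Assumptions and Auxiliary Statements

### 2.1. Assumptions on the noise and the dispersal

**Assumption 1.** The variables $\xi_n(i)$, $n\in\mathbb N$, $i\in\mathbb Z^d$, are independent and identically distributed (i.i.d.), with $|\xi|\le1$, $\mathbb E\xi=0$ and $\sigma^2:=\mathbb E\xi^2>0$. The kernel $p$ is a probability distribution with finite support $\Sigma$, and the differences of points of $\Sigma$ span $\mathbb R^d$.

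We write
$$(Pw)(i)=\sum_zp(z)w(i+z),\qquad p_*=\min_{z\in\Sigma}p(z),\qquad R=\max_{z\in\Sigma}|z|,$$
where $|\cdot|$ is the maximum norm. Products of functions on $\mathbb Z^d$ are pointwise, and $\langle v,w\rangle=\sum_iv(i)w(i)$. The controls $\alpha+\ell\xi$ always take values in a compact subset of $[0,1)$.

### 2.2. Assumptions on $f$ and the notion of stability

**Assumption 2.** The map $f:[0,\infty)\to[0,\infty)$ is continuous and belongs to $C^3(0,\infty)$. It satisfies $f(x)>x$ on $(0,K)$, $0<f(x)<x$ on $(K,\infty)$, and $L=-f'(K)>1$. For some $x_{\max}\in(0,K)$, it increases on $[0,x_{\max}]$, while on $(x_{\max},\infty)$
$$f'<0,\qquad Sf:=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2<0.$$

An interval $I=[m_0,M_0]$ is a *trap* if $M_0\ge\max f$ and $0<m_0\le f(M_0)$. A trap is invariant under $f$, so $I^{\mathbb Z^d}$ is invariant under (1). Every compact subset of $(0,\infty)$ lies in a trap.

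We call $K$ *globally exponentially stable* if for every trap $I$ there are $C,c>0$ such that
$$\mathbb E\sup_{x_0\in I^{\mathbb Z^d}}|x_n(i)-K|\le Ce^{-cn},\qquad n\in\mathbb N,\ i\in\mathbb Z^d. \tag{3}$$
By the Borel–Cantelli Lemma, almost surely (a.s.) every patch then converges to $K$ exponentially, simultaneously for all initial data bounded away from $0$ and $\infty$.

### 2.3. The linearized equation

Put $\mu(\beta):=-\partial_xG(\beta,K)=L-(L+1)\beta$, so that $\mu(\alpha_0)=1$. Up to the factor $(-1)^n$, the linearization of (1) with constant initial data is
$$W_{n+1}=P(\mu_{n+1}W_n),\qquad W_0\equiv1,\qquad \mu_n(i):=\mu(\alpha+\ell\xi_n(i)). \tag{4}$$

**Lemma 1.** *Let Assumption 1 hold, and let the multipliers $\mu_n(i)$ be bounded below by a positive constant. Then the limit $\lambda(\alpha,\ell):=\lim_n\frac1n\mathbb E\ln W_n(0)$ exists, $\frac1n\ln W_n(0)\to\lambda$ a.s., and for some $C$*
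$$\mathbb E\,W_n(0)^\vartheta\le\exp\big(n\vartheta(\lambda+C\vartheta)\big),\qquad\vartheta>0. \tag{5}$$
*For small $\ell$, the function $\lambda(\cdot,\ell)$ is continuous and strictly decreasing on $\{\alpha+\ell<L/(L+1)\}$. Its unique zero $\alpha_{\rm loc}(\ell)$ lies in $[\alpha_0-\ell,\alpha_0]$.*

Factoring out $\mu(\alpha)$ gives
$$\lambda(\alpha,\ell)=\ln\mu(\alpha)+F\Big(\frac{(L+1)\ell}{\mu(\alpha)}\Big), \tag{6}$$
where $F(t)$, $t\in[0,1)$, is the free energy of the directed polymer with step distribution $p$ and mean-one weights $1-t\xi$. The following results are known.

**Lemma 2.** *Let Assumption 1 hold.*

(i) *If $d\le2$, then $F(t)<0$ for all $t\in(0,1)$. If $d\ge3$, then $F(t)=0$ for small $t$.*

(ii) *Let $p$ be the simple random walk kernel, and let $\xi=\pm1$ with equal probabilities. As $t\to0$, we have $F(t)\sim-t^4/6$ for $d=1$, and $-F(t)\asymp e^{-\pi/t^2}$ for $d=2$.*

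Here $\asymp$ means that the ratio stays between two positive constants. For $d\le2$, Part (i) is [15, Corollary 2.10], applied to the environment $\ln(1-t\xi)$; for the simple random walk it goes back to [9, 16]. For $d\ge3$ it is the second moment criterion of [5], see [15, (4)–(5)]. Part (ii) is due to Nakashima [20] for $d=1$. For $d=2$ it is [3, Theorem 1.1], with one of the bounds from [2]. To match their notation, note that $1-t\xi=e^{-b\xi}/\cosh b$ for $t=\tanh b$, and that this weight has variance $t^2$.

## 3. Global Stability of the Deterministic Equation

In this section the controls in (1) are arbitrary numbers, which may depend on time and on the patch.

**Lemma 3.** *Let Assumption 2 hold.*

(i) *If all controls lie in $[\alpha_0,\beta^*]$ with $\beta^*<1$, then $x_n(i)\to K$ uniformly in $i$, in the controls, and in initial data from a given trap.*

(ii) *For each $\delta>0$ there is $\eta>0$ with the following property. For every trap $I$ there are $n_0$ and a compact interval $J\subset(K-\delta,K+\delta)$, containing $K$ in its interior, such that for all controls in $[\alpha_0-\eta,\alpha_0+\eta]$ the set $J^{\mathbb Z^d}$ is invariant and contains $x_{n_0}$ whenever $x_0\in I^{\mathbb Z^d}$.*

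For constant data and $\ell=0$, equation (1) is the scalar equation. So the sharp deterministic bound is $\alpha_0$ in every dimension.

## 4. Global Stability Induced by Noise

### 4.1. Weak noise: local stability implies global stability

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $\ell_0,C_0>0$ such that the following statements hold for $0<\ell\le\ell_0$ and $\ell\le\alpha<1-\ell$.*

(i) *If $\alpha>\alpha_{\rm loc}(\ell-C_0\ell^3)$, then $K$ is globally exponentially stable for (1).*

(ii) *If $\alpha\le\alpha_{\rm loc}(\ell)$, then $K$ is not globally exponentially stable.*

(iii) *If $\alpha_0-\ell_0\le\alpha<\alpha_{\rm loc}(\ell)$, there is $c>0$ such that every solution with constant initial data $x_0\ne K$ close enough to $K$ satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E|x_k(0)-K|\ge c.$$

Let $\alpha_{\rm gl}(\ell)$ be the infimum of those $\alpha\in[\ell,1-\ell)$ for which $K$ is globally exponentially stable. Then Theorem 1 gives (2). Part (i) rests on the following comparison.

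**Proposition 1.** *Let Assumptions 1 and 2 hold. There are $\delta,\ell_0,C_0,C>0$ and $\theta\in(0,1)$ with the following property. Suppose that $0<\ell\le\ell_0$ and $|\alpha-\alpha_0|\le\ell$. Let $x$ be a solution to (1) with nonrandom initial data such that $y_n=x_n-K$ satisfies $0<|y_n(i)|\le\delta$, and the sign of $(-1)^ny_n(i)$ depends on neither $n$ nor $i$. Let $W'$ solve (4) with $\ell$ replaced by $\ell':=\ell-C_0\ell^3$. Then*
$$\mathbb E|y_n(0)|^\vartheta\le C_N\,(1+C\vartheta\theta^N)^n\;\mathbb E\,W'_n(0)^\vartheta$$
*for all $\vartheta\in(0,\frac12]$ and $n\ge N\ge1$, where $C_N$ does not depend on $n$.*

### 4.2. The role of the dimension

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\ell>0$ be sufficiently small.*

(i) *If $d\le2$, then $\alpha_{\rm gl}(\ell)<\alpha_0$.*

(ii) *If $d\ge3$ and $\ell\le\alpha<1-\ell$, then $K$ is globally exponentially stable if and only if $\alpha>\alpha_0$.*

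(iii) *For the simple random walk kernel and $\xi=\pm1$ with equal probabilities, as $\ell\to0$,*
$$\alpha_0-\alpha_{\rm gl}(\ell)\sim\frac{(L+1)^3}{6}\,\ell^4\quad(d=1),\qquad \alpha_0-\alpha_{\rm gl}(\ell)\asymp\exp\Big(-\frac{\pi}{(L+1)^2\ell^2}\Big)\quad(d=2).$$

**Remark 1.** The exponent $3$ in (2) is what makes the result for $d=2$ accurate up to constants, since $(\ell-C_0\ell^3)^{-2}=\ell^{-2}+O(1)$.

### 4.3. Strong noise: local stability does not imply global stability

Take the map of Maynard Smith and Slatkin [19],
$$f(x)=\frac{rx}{1+(r-1)x^{5/2}},\qquad r\ge6, \tag{7}$$
for which $K=1$ and $L=\frac32-\frac5{2r}$. Apply the control $1/2$, but let each patch miss it at each step, independently, with probability $\varepsilon$. A missed control equals $0$. This is (1) with $\alpha=\ell=(1-\varepsilon)/2$ and $\xi\in\{-1,\varepsilon/(1-\varepsilon)\}$.

**Theorem 3.** *Let $p$ be a symmetric kernel as in Assumption 1, in any dimension. For every sufficiently small $\varepsilon>0$ and all sufficiently large $r$, depending on $\varepsilon$, the map (7) satisfies Assumption 2, and:*

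(i) *the mean control exceeds $\alpha_0$, and $\lambda\le-\ln2$;*

(ii) *on every finite torus, every positive solution converges to $K$ a.s.;*

(iii) *on $\mathbb Z^d$, the solution with $x_0\equiv r^{1/10}$ satisfies $\inf_k\mathbb P\{x_{8k}(0)\ge r^{1/20}\}>0$.*

## 5. Example

For the Ricker map $f(x)=xe^{r(1-x)}$ with $r=3.5$, used in [6], Assumption 2 holds with $L=2.5$ and $\alpha_0=3/7$. Take Bernoulli noise and simple random walk dispersal. As $\ell\to0$, noise reduces the required mean control by the following amounts.

| Habitat | Reduction |
|---|---|
| One patch | $\sim1.75\,\ell^2$ |
| $\mathbb Z$ | $\sim\frac{343}{48}\,\ell^4$ |
| $\mathbb Z^2$ | $\asymp\exp(-4\pi/(49\ell^2))$ |
| $\mathbb Z^d$, $d\ge3$ | $0$ |

The first line comes from solving $\mathbb E\ln\mu(\alpha+\ell\xi)=0$, as in [6]. The others follow from Theorem 2.

## 6. Conclusions and Discussions

For unimodal maps with a negative Schwarzian derivative, finite range dispersal, and bounded centered i.i.d. noise, we have shown the following.

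1. For weak noise, the linearized equation determines the global exponential threshold, up to a change of order $\ell^3$ in the noise level (Theorem 1).
2. Weak noise lowers this threshold in dimensions one and two, and in no other dimension (Theorem 2).
3. For strong noise, linear stability together with global stability on all finite tori does not imply global stability of the lattice (Theorem 3).

Several questions remain open.

- Is $\alpha_{\rm gl}(\ell)=\alpha_{\rm loc}(\ell)$ for small $\ell$ when $d\le2$? The loss $C_0\ell^3$ comes from estimating a term of alternating sign by its absolute value.
- What happens for kernels of infinite range, or for noise correlated between patches?
- Can the behaviour in Theorem 3 occur for the Ricker map with symmetric noise?

## Appendix

### A.1. Proof of Lemma 1

The value $W_{n+m}(0)$ is a weighted sum of the values $W_n(j)$. The weights are independent of $W_n$, and their total has the law of $W_m(0)$. By Jensen's inequality, $\mathbb E\ln W_n(0)$ is superadditive. Thus $\lambda$ exists and $\mathbb E\ln W_n(0)\le n\lambda$.

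Replacing one time layer of the noise changes $\ln W_n(0)$ by a bounded amount. The Azuma–Hoeffding inequality therefore gives (5) and the a.s. convergence.

The derivative of each $\ln\mu_n(i)$ in $\alpha$ lies, locally uniformly, between two negative constants. Hence $\lambda(\cdot,\ell)$ is continuous and strictly decreasing. At $\alpha=\alpha_0-\ell$ all multipliers are at least one, so $\lambda\ge0$. At $\alpha=\alpha_0$ we have $\mathbb EW_n(0)=1$, so $\lambda\le0$. ∎

### A.2. Proof of Lemma 3

Write $g_\beta=G(\beta,\cdot)$. We first use a comparison with Möbius maps, in the spirit of [11], to prove:

(∗) *If $K\in[m,M]\subset(0,\infty)$ and $[m,M]\subset g_{\alpha_0}([m,M])$, then $m=M$.*

Since $Sf<0$, the function $|f'|^{-1/2}$ is strictly convex on $(x_{\max},\infty)$. Comparing it with its chord and integrating, we get
$$L|f'(x)|<\Big(\frac{f(x)-K}{x-K}\Big)^2,\qquad x>x_{\max},\ x\ne K.$$
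Hence $\frac1{f(x)-K}+\frac1{L(x-K)}$, which extends continuously to $K$, is strictly decreasing. For $x_{\max}\le x<K<y$, with $u=K-x$ and $v=y-K$, this gives
$$\frac1{f(x)-K}+\frac1{K-f(y)}>\frac{u+v}{Luv}. \tag{8}$$
The inequality also holds for $x<x_{\max}$ when $f(x)>K$, because then $f(x)\le f(x_{\max})$ and $u>K-x_{\max}$.

Suppose (∗) fails. Then there are $x<K<y$ with $g_{\alpha_0}(x)\ge M\ge y$ and $g_{\alpha_0}(y)\le m\le x$. Put $w=u+v$ and $\tau=(L-1)/2$. These inequalities give $f(x)-K\ge v+\tau w$ and $K-f(y)\ge u+\tau w$. As $w^2\ge4uv$, the left side of (8) is at most
$$\frac{Lw}{uv+\tau(1+\tau)w^2}\le\frac{w}{Luv},$$
a contradiction.

Now let the controls lie in $[\beta_*,\beta^*]$, where $\beta_*\le\alpha_0\le\beta^*<1$. Define $I_0=I$ and $I_{n+1}=\bigcup_{\beta\in[\beta_*,\beta^*]}g_\beta(I_n)$. These are decreasing compact intervals, and $x_n(i)\in I_n$. Each is a neighbourhood of $K$, since $g_{\alpha_0}'(K)\neq0$. Their intersection satisfies $[m,M]=\bigcup_\beta g_\beta([m,M])$.

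If $M>K$, then $M=g_\beta(x)$ for some $x\in[m,K)$, so $M\le g_{\beta_*}(x)\le f(x)$. The endpoint $m$ is treated in the same way. Therefore
$$[m,M]\subset g_{\beta_*}([m,M]),\qquad [m,M]\subset[f(\max f),\max f].$$
For $\beta_*=\alpha_0$, statement (∗) gives (i). By (∗) and compactness, $[m,M]\subset(K-\delta,K+\delta)$ whenever $\beta_*$ is close enough to $\alpha_0$, whatever the trap. This gives (ii), with $J=I_{n_0}$ for large $n_0$. ∎

### A.3. Proof of Proposition 1

The constants $c,C$ depend only on $f$, $p$ and the law of $\xi$. The symbol $o(1)$ denotes a quantity tending to zero with $\delta+\ell$, uniformly in $n$, $N$ and the noise. For now, $\ell'$ is any number in $[\ell/2,\ell]$. Put
$$\bar\mu=\mu(\alpha)=1+O(\ell),\qquad s=(L+1)\ell,\qquad s'=(L+1)\ell',$$
so that $\mu_k=\bar\mu-s\xi_k$, and set $\mu'_k=\bar\mu-s'\xi_k$.

For $|y|\le\delta$, Taylor's formula gives
$$G(\alpha+\ell\xi,K+y)-K=-(\bar\mu-s\xi)y+a_\xi y^2+(b+o(1))y^3, \tag{9}$$
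where $a_\xi=(1-\alpha-\ell\xi)f''(K)/2$ and $b=(1-\alpha_0)f'''(K)/6$. Let $\bar a=\mathbb Ea_\xi$ and $a=(1-\alpha_0)f''(K)/2$. The inequality $Sf(K)<0$ means $f'''(K)>-\frac3{2L}f''(K)^2$. Since $1-\alpha_0>1/L$, it follows that
$$\kappa:=a^2+b>0.$$

**Step 1. Quadratic kernels.** For a finitely supported symmetric function $q$ on $\mathbb Z^d\times\mathbb Z^d$, put
$$q[v,w](i)=\sum_{z,z'}q(z,z')\,v(i+z)\,w(i+z').$$
Let $p_\Delta(z,z')=p(z)\mathbf 1_{z=z'}$ and $\hat q=q*(p\otimes p)$, so that $\hat q[v,w]=q[Pv,Pw]$. Define
$$\mathsf Sq=\bar\mu\,q*p_\Delta,\qquad(\mathsf Tq)(z,z')=(\bar\mu^2+s^2\sigma^2\mathbf 1_{z=z'})\,\hat q(z,z').$$
For nonrandom $u$ we have
$$(\mathsf Sq)[u,u]=\bar\mu P(q[u,u]),\qquad(\mathsf Tq)[u,u]=\mathbb E\,\hat q[\mu_1u,\mu_1u].$$
Set
$$q_0=-\frac{\bar a}{2\bar\mu}\mathbf 1_{(0,0)},\qquad q_{m+1}=\tfrac12(\mathsf S-\mathsf T)q_m.$$

The kernel $\frac12(p_\Delta-p\otimes p)$ has total mass zero. The marginal of its absolute value is $p(z)(1-p(z))\le(1-p_*)p(z)$. Moreover, $q_{m+1}$ differs from the convolution of $q_m$ with this kernel by at most $C\ell\,|q_m|*(p_\Delta+p\otimes p)$. Thus, for small $\ell$ and $\theta_0=1-p_*/2$,
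$$\sum_{z'}|q_m(z,z')|\le C\theta_0^m\,p^{*m}(z)\quad(m\ge0),\qquad\Big|\sum_{z,z'}q_m(z,z')\Big|\le C\ell\theta_0^m\quad(m\ge1). \tag{10}$$
Both marginals of $|\hat q_m|$ are then at most $C\theta_0^mp^{*(m+1)}$. By symmetry and $2vv'\le v^2+v'^2$, we also have $|q_m[u,u]|\le C\theta_0^mP^m(u^2)$.

**Step 2. The functional.** Fix $n$ and $N$. Define finitely supported weights backward in time by
$$Z_n=\mathbf 1_{\{0\}},\qquad Y_k=Z_{k+1}P,\qquad Z_k=\mu'_{k+1}Y_k,$$
where $\langle ZP,w\rangle=\langle Z,Pw\rangle$. Then $Z_k$ depends only on $\xi_{k+1},\dots,\xi_n$, and $\langle Z_0,1\rangle=W'_n(0)$. Pointwise,
$$Z_{k+m}P^m\le e^{C\ell m}Z_k. \tag{11}$$
We take $\ell$ so small that $\theta_0e^{C\ell}\le\theta:=1-p_*/4$.

Let $u_k=|y_k|$, and let $\varsigma_k$ be the sign of $y_k$. With a constant $\Lambda$ to be chosen in Step 3, put
$$A_k=\langle Z_k,u_k+\Lambda u_k^3\rangle+\varsigma_k\sum_{m=0}^{N-1}\langle Z_{k+m},q_m[u_k,u_k]\rangle,\qquad0\le k\le n-N+1.$$
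For fixed $\Lambda$, estimates (10) and (11) give
$$A_k=(1+o(1))\langle Z_k,u_k\rangle>0. \tag{12}$$

**Step 3. A pathwise inequality.** Fix $k\le n-N$. Write $u=u_k$, $\varsigma=\varsigma_k$, $\xi=\xi_{k+1}$ and $\mu=\mu_{k+1}$. By (9), $\varsigma_{k+1}=-\varsigma$ and
$$u_{k+1}=P\big(\mu u-\varsigma a_\xi u^2-(b+o(1))u^3\big).$$
We sort the terms of $A_{k+1}-A_k$ by their degree in $u$.

*Degree one.* These terms add up to $-(s-s')\langle Y_k,\xi u\rangle$.

*Degree two.* Put
$$T_m=\langle Z_{k+m},q_m[u,u]\rangle,\qquad\bar T_m=\langle Z_{k+m+1},(\mathsf Sq_m)[u,u]\rangle.$$
The quadratic terms add up to $-\varsigma\mathcal Q$, where
$$\mathcal Q=\langle Y_k,a_\xi u^2\rangle+\sum_{m<N}\langle Z_{k+m+1},\hat q_m[\mu u,\mu u]\rangle+\sum_{m<N}T_m.$$
Introduce the centered remainders
$$\begin{aligned}
\mathcal R_*&=\langle Y_k,(a_\xi-\bar a)u^2\rangle,\\
\mathcal R_m&=T_m-\bar T_m=-s'\langle Y_{k+m},\,\xi_{k+m+1}\,q_m[u,u]\rangle,\\
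\mathcal R'_m&=\langle Z_{k+m+1},\ \hat q_m[\mu u,\mu u]-(\mathsf Tq_m)[u,u]\rangle.
\end{aligned}$$
By the definition of the kernels,
$$\langle Y_k,\bar au^2\rangle=-2\bar T_0,\qquad\langle Z_{k+m+1},(\mathsf Tq_m)[u,u]\rangle=\bar T_m-2T_{m+1}.$$
The sum therefore telescopes:
$$\mathcal Q=\mathcal R-2T_N,\qquad\mathcal R:=\mathcal R_*+2\mathcal R_0+\sum_{m<N}(\mathcal R'_m-\mathcal R_m).$$
By (10)–(12), $|T_N|\le C\theta^NA_k$.

*Degree at least three.* Put
$$D=\langle Z_k,u^3\rangle,\qquad\mathcal V=P(u^3)-(Pu)^3\ge0,\qquad V=\langle Z_{k+1},\mathcal V\rangle.$$
Note that $\langle Z_{k+1},(Pu)^3\rangle=(1+o(1))D-V$ and $u_{k+1}=(1+o(1))Pu$. By (10) and (11), the remaining terms add up to
$$-bD-\Lambda V+2a\sum_{m<N}\langle Z_{k+m+1},\hat q_m[u,u^2]\rangle+o(1)(1+\Lambda)D. \tag{13}$$

Fix a site $i$. Let $U=u(i+X_1+\dots+X_{m+1})$, where the auxiliary variables $X_j$ are independent with law $p$. Let $\bar u=P^{m+1}u(i)$ be the mean of $U$. For $v,\bar v\ge0$ we have
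$$|v-\bar v|^3\le v^3-\bar v^3-3\bar v^2(v-\bar v).$$
Thus, if $E_j$ integrates out $X_j$, then $\|U-E_jU\|_3^3\le P^m\mathcal V(i)$. This is immediate for $j=m+1$, and holds for all $j$ by symmetry. Each increment of the Doob martingale of $U$ is a conditional expectation of some $U-E_jU$. Hence
$$\|U-\bar u\|_3\le(m+1)\,(P^m\mathcal V(i))^{1/3}.$$
Now use
$$|vv'^2-\bar u^3|\le|v-\bar u|\,v'^2+|v'-\bar u|\,\bar u(v'+\bar u)$$
and Hölder's inequality with the marginal bounds for $|\hat q_m|$. We obtain
$$\Big|\hat q_m[u,u^2]-\Big(\sum q_m\Big)(P^{m+1}u)^3\Big|\le C(m+1)\theta_0^m\,(P^m\mathcal V)^{1/3}\big(P^{m+1}(u^3)\big)^{2/3}.$$
Pair this with $Z_{k+m+1}$, apply Hölder's inequality and (11), and sum over $m$. Since $\sum q_0=-a/2+o(1)$ and the other masses are controlled by (10), expression (13) is at most
$$-\big(\kappa-o(1)(1+\Lambda)\big)D-(\Lambda-C)V+CV^{1/3}D^{2/3}.$$
Choose $\Lambda$ large, and then $\delta$ and $\ell_0$ small. By Young's inequality, the last expression is at most $-\kappa D/2$. Altogether,
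$$A_{k+1}-A_k\le-(s-s')\langle Y_k,\xi u\rangle-\varsigma\mathcal R-\frac\kappa2D+C\theta^NA_k. \tag{14}$$

**Step 4. Averaging.** Condition on $\xi_1,\dots,\xi_k$, so that $u$ is fixed, and write $A=A_k$. By concavity,
$$A_{k+1}^\vartheta\le A^\vartheta+\vartheta A^{\vartheta-1}(A_{k+1}-A). \tag{15}$$
Put
$$w_i=Z_k(i)u(i),\qquad\rho_i=\frac{w_i}{\sum_jw_j},\qquad\Phi=\sum_i\rho_iu(i)^2,\qquad\Psi=\sum_i\rho_i^2.$$
By (12), $A^{\vartheta-1}D\ge cA^\vartheta\Phi$.

Changing one or two noise variables changes every weight $Z_\cdot(i)$, and hence $A$, $w_i$ and $\rho_i$, by a bounded factor. Also, $A$ is affine in each noise variable, and
$$\frac{\partial A}{\partial\xi_{k+1}(i)}=-(1+o(1))\,s'w_i,\qquad\Big|\frac{\partial A}{\partial\xi_{k+m+1}(j)}\Big|\le C\ell\sum_{|i-j|\le Rm}w_i. \tag{16}$$
The first formula holds because, among the weights in $A$, only $Z_k$ depends on $\xi_{k+1}$. For the second, $Z_{k+m'}(i)$ depends on $\xi_{k+m+1}(j)$ only if $m'\le m$ and $|i-j|\le R(m-m')$. Its derivative is then at most $C\ell Z_{k+m'}(i)$ in modulus, and (10) and (11) apply.

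By (16), $A^{\vartheta-1}$ increases in $\xi(i)$ with slope at least $c\,s'A^{\vartheta-2}w_i$. The variable $\xi(i)$ is centered, has positive variance, and is independent of $Y_k$. Therefore
$$\mathbb E\big[A^{\vartheta-1}\langle Y_k,\xi u\rangle\big]\ge c\ell\,\mathbb E[A^\vartheta\Psi]. \tag{17}$$

Each remainder is a finite sum of products $Xh$. Here $h$ is a centered function of one or two noise variables with $|h|\le C\ell$, and $X$ does not depend on those variables. Consequently,
$$|\mathbb E[A^{\vartheta-1}Xh]|\le C\ell\,\mathbb E\big[|X|\operatorname{osc}A^{\vartheta-1}\big],$$
where the oscillation is taken over the variables in $h$ and is bounded using (16). The terms are as follows.

- In $\mathcal R_m$, we have $h=-s'\xi_{k+m+1}(j)$ and $|X|\le C\theta_0^mZ_{k+m}(j)P^m(u^2)(j)$. The terms of $\mathcal R_*$ obey the bounds for $\mathcal R_0$.
- In $\mathcal R'_m$, we have $h=\mu(i)\mu(i')-\mathbb E\mu(i)\mu(i')$ and $X=u(i)u(i')\sum_jZ_{k+m+1}(j)\hat q_m(i-j,i'-j)$. This vanishes unless $|i-i'|\le2R(m+1)$.

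Use $2u(i)u(i')\le u(i)^2+u(i')^2$, the marginal bounds, and (11). Both $|\mathbb E[A^{\vartheta-1}\mathcal R_m]|$ and $|\mathbb E[A^{\vartheta-1}\mathcal R'_m]|$ are then at most
$$C\ell^2\theta^m\,\mathbb E\Big[A^\vartheta\sum_i\rho_iu(i)\sum_{|i'-i|\le2R(m+1)}\rho_{i'}\Big].$$
By the Cauchy–Schwarz inequality and $\rho_i\le1$, the double sum is at most $C(m+1)^d\sqrt{\Phi\Psi}$. Summing over $m$ gives
$$|\mathbb E[A^{\vartheta-1}\mathcal R]|\le C\ell^2\,\mathbb E\big[A^\vartheta\sqrt{\Phi\Psi}\big]. \tag{18}$$

**Step 5. Conclusion.** Combining (14), (15), (17) and (18), we get
$$\mathbb EA_{k+1}^\vartheta\le(1+C\vartheta\theta^N)\,\mathbb EA_k^\vartheta+\vartheta\,\mathbb E\Big[A_k^\vartheta\big(-c\ell(\ell-\ell')\Psi+C\ell^2\sqrt{\Phi\Psi}-c\Phi\big)\Big].$$
Take $\ell-\ell'=C_0\ell^3$ with $C_0$ large, and decrease $\ell_0$ so that $\ell'\ge\ell/2$. The last bracket is then nonpositive.

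By (12), $A_0\le2\delta W'_n(0)$. Since $u_{k+1}\le2Pu_k$ and $Z_k\ge\frac12Z_{k+1}P$, we also have $u_n(0)\le4^NA_{n-N+1}$. Iterating over $k$ proves the proposition. ∎

### A.4. Proof of Theorem 1

Take the constants of Proposition 1. Decrease $\delta<1$ and $\ell_0$ so that $G(\beta,\cdot)$ is strictly decreasing on $(K-\delta,K+\delta)$ whenever $|\beta-\alpha_0|\le2\ell_0$. Require also $2\ell_0\le\eta$, with $\eta$ from Lemma 3.

(i) If $\alpha>\alpha_0+\ell$, the controls lie in a compact subset of $(\alpha_0,1)$, where $|\mu|<1$. Lemma 3(i) and contraction near $K$ give (3).

Otherwise $|\alpha-\alpha_0|\le\ell$ and $\lambda(\alpha,\ell')<0$. At time $n_0$, all solutions from a given trap lie in $J^{\mathbb Z^d}$. On this set each step of (1) reverses order. So these solutions remain between the two solutions started at time $n_0$ from the endpoints of $J$. Proposition 1 applies to both, and with (5) it gives
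$$\mathbb E|y_n(0)|\le\mathbb E|y_n(0)|^\vartheta\le C_N\exp\big(n\vartheta(\lambda(\alpha,\ell')+C\theta^N+C\vartheta)\big).$$
For large $N$ and small $\vartheta$ the exponent is negative. Translation invariance yields (3).

(ii) Here the multipliers are bounded away from zero and $\lambda\ge0$. Suppose that (3) holds on a trap $I$ with rate $c$. Choose $\delta'>0$ so that $K\pm\delta'\in I$ and, for all values $\beta$ of the control,
$$\frac{G(\beta,K+y)-K}{-\mu(\beta)y}\ge e^{-c/2},\qquad0<|y|\le\delta'.$$
Let $k_n=\lceil(d+1)c^{-1}\ln n\rceil$. By (3) and a union bound, with probability tending to one, all solutions from $I$ satisfy $|x_k(i)-K|\le\delta'$ for all $k\ge k_n$ and $|i|\le Rn$.

Let $M\ge1$ be a Lipschitz constant for the maps $G(\beta,\cdot)$ on $I$. The solution with $x_0\equiv K+\delta'M^{-k_n}$ also satisfies this bound for $k\le k_n$. On the event above, induction over the sites that influence $x_n(0)$ gives
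$$(-1)^n(x_n(0)-K)\ge\delta'M^{-k_n}e^{-cn/2}\,W_n(0).$$
By Lemma 1, the right side is at least $e^{-(c/2+o(1))n}$ with probability tending to one. This contradicts (3).

(iii) Let $x_0\in J\setminus\{K\}$ be constant, and put $u_k=|x_k-K|$. The signs alternate, so
$$u_{k+1}\ge P\big(\mu_{k+1}e^{-Cu_k}u_k\big).$$
Since $\lambda>0$, there is $T$ with $\mathbb E\ln W_T(0)>0$. Iterate the inequality $T$ times and apply Jensen's inequality with the normalized path weights of (4). These weights are independent of $u_k$, and the paths stay within distance $RT$ of the origin. By translation invariance,
$$\mathbb E\ln u_{k+T}(0)\ge\mathbb E\ln u_k(0)+\mathbb E\ln W_T(0)-C(2RT+1)^d\sum_{j=k}^{k+T-1}\mathbb Eu_j(0).$$
Sum over $k=0,T,2T,\dots$ and use $\ln u_k\le0$. This proves the claim with $c=\mathbb E\ln W_T(0)/\big(CT(2RT+1)^d\big)$. ∎

### A.5. Proof of Theorem 2

By (6), $\lambda(\alpha_0,\ell)=F((L+1)\ell)$. Lemma 2(i) shows that, for small $\ell>0$, we have $\alpha_{\rm loc}(\ell)<\alpha_0$ when $d\le2$ and $\alpha_{\rm loc}(\ell)=\alpha_0$ when $d\ge3$. Theorem 1 now gives (i) and (ii).

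For (iii), put
$$\bar\mu=\mu(\alpha_{\rm loc}(\ell))=1+(L+1)(\alpha_0-\alpha_{\rm loc}(\ell)),\qquad t=(L+1)\ell/\bar\mu.$$
Then $\ln\bar\mu=-F(t)$. By Lemma 2(ii), $\bar\mu=1+O(\ell^4)$, and so $t^{-2}=((L+1)\ell)^{-2}+O(\ell^2)$. A second application of Lemma 2(ii) gives the stated asymptotics for $\alpha_0-\alpha_{\rm loc}(\ell)$. They are unchanged when $\ell$ is replaced with $\ell-C_0\ell^3$, so (2) completes the proof. ∎

### A.6. A percolation lemma

Consider the sites $(k,j)\in\mathbb Z^2$ with $k+j$ even. A path steps from $(k,j)$ to $(k+1,j\pm1)$.

**Lemma 4.** *Let the sites be independently closed with a common probability $\varepsilon_1<3^{-5}$, and open otherwise. Mark each open site independently with a common positive probability. Then, for some $T$, with positive probability the origin starts an infinite open path with no $T$ consecutive unmarked sites.*

*Proof.* Fix a line $j=h(k)$ with slope in $[-\frac12,\frac12]$, and an interval of at most $6M+1$ levels $k$. We claim that, with probability tending to one as $M\to\infty$, some open path runs through all these levels and satisfies $-2<j-h(k)\le\sqrt M$. The argument is that of Lipschitz percolation [12].

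Start from the sites with $-2<j-h(k)\le0$. Within the given levels, allow the moves $(k,j)\to(k\pm1,j-1)$. Allow also $(k,j)\to(k,j+2)$ if $(k,j)$ is closed. The first kind of move lowers $j-h(k)$ by at least $\frac12$, and the second raises it by $2$. A self-avoiding chain that reaches a height above $\sqrt M$ therefore has some length $n\ge\sqrt M/2$ and uses at least $n/5$ closed sites. The probability that such a chain exists is at most
$$(6M+1)\sum_{n\ge\sqrt M/2}(3\varepsilon_1^{1/5})^n\to0.$$
If none exists, the highest reachable sites of the levels are open and form the required path.

We now use a block construction, as in [13]. Let $M$ be even. To each node $(k,j)$ with $k+j$ even, attach three segments:

- the vertical segment at position $2Mj$, over the levels from $8Mk-3M$ to $8Mk+3M$;
- the two segments of slopes $\pm\frac12$ through $(8Mk+2M,\,2Mj)$, over the levels from $8Mk+\frac32M$ to $8Mk+\frac{13}2M$.

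Call the node good if each segment has an open path as in the claim, and the lowest such path along the vertical segment contains a mark within $M$ levels of $8Mk$. The probability of being good tends to one as $M\to\infty$, and the range of dependence between nodes is bounded. A field with a fixed range of dependence and density close enough to one dominates a supercritical independent field [17]. So for large $M$ there is, with positive probability, an infinite oriented path of good nodes.

For large $M$, an oblique path of a good node meets its vertical path at a level in $[8Mk+\frac32M,\,8Mk+\frac52M]$. It meets the vertical path of the next good node at a level in $[8Mk+\frac{11}2M,\,8Mk+\frac{13}2M]$. Indeed, the two paths exchange order in each window and have the same parity. Concatenation gives an infinite open path through the mark of every node, with gaps of at most $10M$ between marks. By translation invariance, such a path starts at the origin with positive probability. ∎

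### A.7. Proof of Theorem 3

Up to Möbius changes of the argument and of the value, (7) is the function $h(t)=t+t^{-3/2}$. It satisfies
$$h'h'''-\tfrac32(h'')^2=-\tfrac{105}8t^{-9/2}-\tfrac{45}{32}t^{-7}<0.$$
The other requirements of Assumption 2 are immediate.

(i) We have $\alpha_0<1/5$, and the multipliers $L$ and $(L-1)/2$ are positive. For $\varepsilon\le1/5$, the mean control is at least $2/5$, and $\mathbb E\mu_n(i)\le\frac14+\frac54\varepsilon\le\frac12$. Hence $\mathbb EW_n(0)\le2^{-n}$.

(ii) On a finite torus, while the solution is near $K$, the conditional expectation of $\sum_i|x_{n+1}(i)-K|$ is at most $\frac34\sum_i|x_n(i)-K|$. By the maximal inequality for supermartingales, a solution starting in a sufficiently small neighbourhood of $K$ converges with probability at least $\frac12$. By Lemma 3(i), a fixed finite run with control $1/2$ in all patches takes a whole trap into that neighbourhood. The probability of convergence is thus bounded below on the trap. By Lévy's zero-one law it equals one. This is the mechanism of [6].

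(iii) From (7),
$$\tfrac12\min\{rx,\,x^{-3/2}\}\le f(x)\le\min\{rx,\,2x^{-3/2}\}. \tag{19}$$
Therefore $[\frac16r^{-9/10},\,2r^{3/5}]$ is a trap, and it contains our solution.

Choose $z\in\Sigma$ with $|z|=R$, and put $\Sigma_0=\Sigma\cup\{0\}$. For $k\ge0$ and $k+j$ even, the block $(k,j)$ consists of the controls at steps $4k+1,\dots,4k+4$ in the patches $2jz+\Sigma_0$. Distinct blocks are disjoint.

Call a block *plain* if all its controls equal $1/2$. Call it *marked* if those at step $4k+2$ equal $0$ and all the others equal $1/2$. Call it *open* if it is plain or marked. For small $\varepsilon>0$, the hypotheses of Lemma 4 hold, and the number $T$ does not depend on $r$.

Write $n=4k$ and $i=2jz$. Below, $c$ and $C$ depend only on $p$. A patch with control $1/2$ sends at least $\frac{p_*}2\max\{x,f(x)\}$ to each of its $\Sigma$-neighbours. So a plain block gives
$$x_{n+4}(i\pm2z)\ge c\,x_n(i).$$

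Now let the block be marked, and suppose $x_n(i)\ge r^{1/20}$. Then $x_{n+1}\ge cr^{1/20}$ on $i+\Sigma$. All these patches miss the next control, so by (19)
$$\tfrac16r^{-9/10}\le x_{n+2}(i)\le Cr^{-3/40}.$$
Using (19) again,
$$f(x_{n+2}(i))\ge c\min\{r^{1/10},r^{9/80}\}=cr^{1/10}.$$
After two more steps, $x_{n+4}(i\pm2z)\ge c\,r^{1/10}$.

Fix $c\in(0,1)$ valid for both kinds of block, and take $r$ so large that $c^{T+1}r^{1/10}\ge r^{1/20}$. Consider an open path of blocks that starts at level $0$ and has no $T$ consecutive unmarked blocks. By induction, $x_{4k}(2jz)\ge r^{1/20}$ at each of its sites $(k,j)$. By Lemma 4 and time reversal, such a path ends at $(2k,0)$ with probability bounded below uniformly in $k$. This proves (iii). ∎

## References

[1] V. Ahlers and A. Pikovsky, Critical properties of the synchronization transition in space-time chaos, *Phys. Rev. Lett.* **88** (2002), 254101.

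[2] Q. Berger, F. Caravenna and N. Turchi, Strong disorder for Stochastic Heat Flow and 2D directed polymers, arXiv:2508.02478.

[3] Q. Berger and S. Nakajima, Sharp behavior of the free energy for the two-dimensional directed polymer model, arXiv:2605.30707.

[4] A. Blessing and T. Rosati, Quantitative instability for stochastic scalar reaction-diffusion equations, arXiv:2406.04651.

[5] E. Bolthausen, A note on the diffusion of directed polymers in a random environment, *Comm. Math. Phys.* **123** (1989), 529–534.

[6] E. Braverman and A. Rodkina, Noisy prediction-based control leading to stability switch, *Math. Comput. Simulation* **213** (2023); arXiv:2307.00650.

[7] E. Braverman and A. Rodkina, Including stochastics in Prediction-Based Control of difference systems: stabilizing and destabilizing by noise, *Systems Control Lett.* **193** (2024), 105918.

[8] E. Braverman and A. Rodkina, Global stabilization of the planar Ricker system with noisy PBC, arXiv:2512.10919.

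[9] F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, *ALEA* **2** (2006), 267–277.

[10] J. T. Cox, K. Fleischmann and A. Greven, Comparison of interacting diffusions and an application to their ergodic theory, *Probab. Theory Related Fields* **105** (1996), 513–528.

[11] P. Cull, Population models: stability in one dimension, *Bull. Math. Biol.* **69** (2007), 989–1017.

[12] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow, Lipschitz percolation, *Electron. Commun. Probab.* **15** (2010), 14–21.

[13] R. Durrett, Oriented percolation in two dimensions, *Ann. Probab.* **12** (1984), 999–1040.

[14] G. Grinstein, M. A. Muñoz and Y. Tu, Phase structure of systems with multiplicative noise, *Phys. Rev. Lett.* **76** (1996), 4376–4379.

[15] S. Junk and H. Lacoin, Coincidence of critical points for directed polymers for general environments and random walks, arXiv:2502.04113.

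[16] H. Lacoin, New bounds for the free energy of directed polymers in dimension 1+1 and 1+2, *Comm. Math. Phys.* **294** (2010), 471–503.

[17] T. M. Liggett, R. H. Schonmann and A. M. Stacey, Domination by product measures, *Ann. Probab.* **25** (1997), 71–95.

[18] E. Liz and D. Franco, Global stabilization of fixed points using predictive control, *Chaos* **20** (2010), 023124.

[19] J. Maynard Smith and M. Slatkin, The stability of predator-prey systems, *Ecology* **54** (1973), 384–391.

[20] M. Nakashima, Free energy of directed polymers in random environment in 1+1-dimension at high temperature, *Electron. J. Probab.* **24** (2019).

[21] A. S. Pikovsky and J. Kurths, Roughening interfaces in the dynamics of perturbations of spatiotemporal chaos, *Phys. Rev. E* **49** (1994), 898–901.

[22] T. Shiga, Ergodic theorems and exponential decay of sample paths for certain interacting diffusion systems, *Osaka J. Math.* **29** (1992), 789–807.

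[23] D. Singer, Stable orbits and bifurcation of maps of the interval, *SIAM J. Appl. Math.* **35** (1978), 260–267.

[24] T. Ushio and S. Yamamoto, Prediction-based control of chaos, *Phys. Lett. A* **264** (1999), 30–35.
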